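# Joint Stationarity at Rate 1/K in Federated Learning under a Mixture of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning can be cast as fitting a mixture model whose components are shared and whose weights belong to the clients. For the `FedEM` algorithm, Marfoq et al. proved that, on average over $K$ rounds, the squared gradient in the components is $O(K^{-1/2})$ and the progress of one weight update is $O(K^{-3/4})$. Both quantities can vanish at poor solutions: the weights may stay far from optimal, and the components may all coincide.

In this work, we strengthen that theorem in two steps. For `FedEM` itself, we improve the second rate to $O(1/K)$ and remove the assumptions of bounded gradients, bounded variance and bounded dissimilarity. We then consider the *joint gap*, the largest improvement obtainable by changing all clients' weights arbitrarily while moving the components at a quadratic cost. We give an algorithm that reduces this gap at rate $O(1/K)$, with polynomial computation and messages of essentially the same size as those of `FedEM`. The coefficient of the quadratic cost grows only logarithmically with the smaller of the model dimension and the number of clients.

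## 1 Introduction

In Federated Learning (FL), a server coordinates clients that keep their data local [2]. When their distributions differ, one model may not serve them all. Marfoq, Neglia, Bellet, Kameni and Vidal [1] model each of $T$ local distributions as a mixture of $M$ common ones. Their algorithm `FedEM` learns shared components $\Theta$ and personalized weights $\Pi$ by decreasing the negative log-likelihood $f$. Their main result [1, Theorem 3.2] is

$$
\frac1K\sum_k\mathbb E\|\nabla_\Theta f(\Theta^k,\Pi^k)\|^2=O(K^{-1/2}),\qquad
\frac1K\sum_k\mathbb E\big[f(\Theta^k,\Pi^k)-f(\Theta^k,\Pi^{k+1})\big]=O(K^{-3/4}),
\tag{1}
$$

for smooth losses with bounded gradients, bounded variance and bounded dissimilarity. Each bound in (1) tests one block of variables while the other is frozen. Personalization, however, may require a component to move and a group of clients to switch to it at the same time.

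**Previous work on convergence guarantees.** Federated Expectation-Maximization (EM) has been analyzed for exponential families and linearly parameterized surrogates [3, 4]. Centralized EM with an exact M-step has an $O(1/K)$ stationarity rate in Kullback–Leibler divergence for exponential families [5]. Statistical guarantees are available under local contraction conditions or for particular models [6, 7]. Analyses of partial personalization [8, 9] give $O(K^{-1/2})$ gradient bounds, in [9] without bounded dissimilarity. They require a Lipschitz gradient in the personal variables, and the assumptions of [1] give no uniform constant of this kind near the boundary of the simplex. For hard assignments, a generalized Lloyd algorithm has a rate like that of gradient descent [10]. None of these results controls arbitrary changes of the weights coupled with a move of the components, for general smooth losses.

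Once the weights are minimized out, the objective is nonsmooth, and the issue resembles the distinction between critical and directionally stationary points in difference-of-convex programming. Pang, Razaviyayn and Alvarado [11] reach the latter by examining every nearly active piece of the objective. In our problem there can be $M^T$ such pieces even with one sample per client. Recent methods sample a piece or a perturbation instead, and prove almost sure statements about limit points [12, 13]. Split-and-merge EM [14] uses joint moves heuristically. We are not aware of an earlier polynomial-time guarantee for the criterion studied here with only logarithmic dependence on the dimension.

**Our contributions.** We first exhibit a fixed instance on which the weights of `FedEM` remain suboptimal by a constant forever, although (1) holds. This motivates the joint gap. It controls both quantities in (1) and the global suboptimality of the weights. It also detects collapsed components whenever the clients' gradients disagree.

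For the unmodified `FedEM`, we prove (1) with $1/K$ in place of $K^{-3/4}$, assuming only smooth nonnegative losses. Our main result is a new algorithm, `Joint-FedEM`, whose joint gap and squared gradient are both $O(1/K)$ with exact gradients or large minibatches. It needs no bound on heterogeneity beyond the bounded gradients already assumed in [1]. The order $1/K$ is optimal for methods that move in the span of one gradient per round.

We use several existing ideas. The variational identity for EM is from [15]. Bounding gradient moments by function values follows [16] and, in FL, [17]. The joint gap is a Moreau-envelope criterion in the spirit of [18]. Our server step extends the semidefinite relaxation behind Nesterov's $\pi/2$ theorem [19], and a related polylogarithmic loss over scales appears in [20]. The new ingredients are a summary of each client's possible reactions by $M$ vectors and a short table of costs, and a heavy-tailed rounding that handles all these costs at once.

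**Paper outline.** Section 2 presents the setting, the negative result and the joint gap. Section 3 gives the algorithms' guarantees, and Section 4 concludes. All proofs are in the appendices.

## 2 Problem Formulation

Client $t\in[T]$ holds $n_t$ samples. Let $\omega_t=n_t/\sum_s n_s$, and let $l_{ti}(\theta)$ be the loss of a model $\theta\in\mathbb R^d$ on sample $i$ of client $t$. For components $\Theta=(\theta_1,\dots,\theta_M)$ and weights $\Pi=(\pi_1,\dots,\pi_T)$, with each $\pi_t$ in the probability simplex $\Delta^M$, define

$$
f_t(\Theta,\pi)=-\frac1{n_t}\sum_{i=1}^{n_t}\log\sum_{m=1}^M\pi_m e^{-l_{ti}(\theta_m)},\qquad
f(\Theta,\Pi)=\sum_t\omega_tf_t(\Theta,\pi_t),\qquad F(\Theta)=\min_\Pi f(\Theta,\Pi).
$$

Up to an additive constant, $f$ is the objective of [1]. It is convex in $\Pi$. We do not assume that the data follow the mixture model. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

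**Assumption 1 (Smoothness).** Every $l_{ti}$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded gradient).** For some $B>0$, we have $\|\nabla l_{ti}(\theta)\|\le B$ for all $t,i,\theta$.

Both are assumed in [1], including nonnegativity.

A round of `FedEM` starts from $(\Theta^k,\Pi^k)$. Client $t$ computes

$$
q_{tim}=\frac{\pi^k_{tm}e^{-l_{ti}(\theta^k_m)}}{\sum_{m'}\pi^k_{tm'}e^{-l_{ti}(\theta^k_{m'})}},\qquad
\pi^{k+1}_{tm}=\frac1{n_t}\sum_iq_{tim}.
\tag{2}
$$

For each $m$, it then runs $J$ steps of SGD with learning rate $\eta$ on $Q_{tm}(\theta)=\frac1{n_t}\sum_iq_{tim}l_{ti}(\theta)$, starting from $\theta^k_m$. Minibatches are uniform and independent across clients and steps. The server averages the results with weights $\omega_t$ to obtain $\Theta^{k+1}$.

### 2.1 A Negative Result

The weight update in (2) is multiplicative, so it makes little progress when a useful component has a tiny weight. Such stalling is known for mirror descent [21]. In `FedEM` it can be permanent.

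**Proposition 2.1.** *There is an instance with $d=1$, $M=2$, $T=3$ and $n_t=1$, whose losses are infinitely differentiable and satisfy Assumptions 1 and 2, with the following property. For every $J\ge1$, every $0<\eta\le 1/(8J)$, and every initialization with $\theta_1^0<-1$, $\theta^0_2\in[0,1/4]$ and $\pi^0_{tm}\in[1/4,3/4]$, the iterates of `FedEM` satisfy*

$$
f(\Theta^k,\Pi^k)-F(\Theta^k)\ge0.3\qquad\text{for all }k\ge 222/(\eta J).
$$

The proof is in App. A. The instance has no gradient noise, and its bounded gradients imply bounded dissimilarity. Thus no sharper analysis of `FedEM` under the optimization assumptions of [1] can show that its weights become optimal.

### 2.2 The Joint Gap

For a move $U=(u_1,\dots,u_M)$ of the components, write $\|U\|_{2,1}=\sum_m\|u_m\|$.

**Definition 1 (Joint gap).** For $\lambda>0$,

$$
\mathcal G_\lambda(\Theta,\Pi)=\sup_{U,\,\Pi'}\Big\{f(\Theta,\Pi)-f(\Theta-U,\Pi')-\lambda\|U\|_{2,1}^2\Big\}.
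$$

There is no penalty on $\Pi'$. The criterion is local in the components and global in the weights of all clients.

### 2.3 Generalizing Existing Criteria

Let $\mathcal L_t=\frac1{n_t}\sum_il_{ti}$ be the loss of a single model at client $t$, and set

$$
\zeta(\theta)=\max_{\|w\|=1}\sum_t\omega_t|\langle\nabla\mathcal L_t(\theta),w\rangle|.
$$

**Proposition 2.2.** *Under Assumptions 1 and 2, the following hold for all $\Theta$, $\Pi$ and $\lambda>0$.*

1. $\mathcal G_\lambda(\Theta,\Pi)\ge f(\Theta,\Pi)-F(\Theta)$.
2. *For all $\Pi'$ and $m$,*
$$\|\nabla_{\theta_m}f(\Theta,\Pi')\|^2\le(4\lambda+2L)\big[\mathcal G_\lambda(\Theta,\Pi)+f(\Theta,\Pi')-f(\Theta,\Pi)\big].$$
3. *If $M\ge2$, then for all $\theta\in\mathbb R^d$,*
$$\mathcal G_\lambda(\Theta,\Pi)\ge\frac{\zeta(\theta)^2}{16\lambda+2L}-2B\max_m\|\theta_m-\theta\|.$$

The proof is in App. B. By the first two items, the joint gap controls both quantities in (1). It also makes the gradient small for *every* nearly optimal choice of weights.

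The third item shows that the converse fails. Let $\theta$ be a stationary point of the non-personalized objective $\sum_t\omega_t\mathcal L_t$. Copy it into all components and give every client uniform weights. Then $\nabla_\Theta f=0$ and the weights are exactly optimal, although nothing has been personalized. If the clients' gradients at $\theta$ differ, the joint gap is bounded away from zero in a neighborhood of this point. Alternating exact weight optimization with gradient steps therefore does not suffice to reduce it.

## 3 Federated Algorithms

### 3.1 Federated Expectation-Maximization

We first improve (1) without changing the algorithm. Write $\bar\omega=\max_t\omega_t$, $\bar n=\max_tn_t$ and

$$
f_k=f(\Theta^k,\Pi^k),\qquad \delta_k=f(\Theta^k,\Pi^k)-f(\Theta^k,\Pi^{k+1})\ge0.
$$

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $\beta=\eta JL\le\min\{1/36,(8\bar n)^{-1/2}\}$. Set $\nu=3\beta^3+36\beta^2\bar\omega/J$ and $A=e^{K\nu}$. Then `FedEM` satisfies*

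$$
\frac1K\sum_{k<K}\mathbb E\|\nabla_\Theta f(\Theta^k,\Pi^k)\|^2\le\frac{4ALf_0}{\beta K},\qquad
\frac1K\sum_{k<K}\mathbb E\,\delta_k\le\frac{2Af_0+44\beta A^2f_0^2}{K}.
$$

*In particular, for the learning rate $\eta=a_0/\sqrt K$ of [1] and all large $K$, the two rates are $O(K^{-1/2})$ and $O(K^{-1})$.*

The proof is in App. C.2. The condition involving $\bar n$ is needed only for the second bound. The choice

$$
\beta=\min\Big\{\tfrac1{36},\ (8\bar n)^{-1/2},\ (12K)^{-1/3},\ \tfrac1{12}\sqrt{J/(\bar\omega K)}\Big\}
$$

gives $A\le\sqrt e$ and a gradient bound of order $Lf_0\big(\sqrt{\bar\omega/(JK)}+K^{-2/3}+\sqrt{\bar n}/K\big)$. For equal dataset sizes, its leading term is $Lf_0/\sqrt{TJK}$.

### 3.2 Client-Server Algorithm for the Joint Gap

To choose a joint move, the server must anticipate how the clients will change their weights. Fix a tolerance $\tau\in(0,1/2]$ and set

$$
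\mu=L+4B^2,\qquad \bar d=\min\{d,T\},\qquad N=\lceil\log_4(1/\tau)\rceil .
$$

**Client step.** Given $\Theta$, client $t$ finds weights $\pi_t$ such that

$$
\frac1{n_t}\sum_ir_{tim}\le1+\tau\quad\text{for all }m,\qquad\text{where}\quad
r_{tim}=\frac{e^{-l_{ti}(\theta_m)}}{\sum_{m'}\pi_{tm'}e^{-l_{ti}(\theta_{m'})}}.
\tag{3}
$$

This is an approximate first-order optimality condition. Any $\tau^2/(16n_t)$-minimizer of the convex function $f_t(\Theta,\cdot)$ satisfies it (Lemma C.6). Define

$$
v_{tm}=\frac1{n_t}\sum_ir_{tim}\nabla l_{ti}(\theta_m),\qquad
h_t(\pi')=f_t(\Theta,\pi')-f_t(\Theta,\pi_t)+\tau .
\tag{4}
$$

The function $h_t$ is convex and nonnegative (Lemma C.2). We have $\nabla_{\theta_m}f_t(\Theta,\pi_t)=\pi_{tm}v_{tm}$, but $v_{tm}$ remains informative when $\pi_{tm}=0$. The client computes an estimate $\hat v_{tm}$ of $v_{tm}$.

Let $\mathcal A_{tm}$ be the set of shifts $s\in\{\pm2^{-j}:0\le j\le N\}$ for which some $\pi'\in\Delta^M$ has $\pi'_m=\pi_{tm}+s$. For each such shift, the client computes a cost $c_{tm}(s)$ satisfying

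$$
0\le c_{tm}(s)-\min\{h_t(\pi'):\pi'\in\Delta^M,\ \pi'_m=\pi_{tm}+s\}\le\tau .
\tag{5}
$$

Problems (3) and (5) have $M$ variables. They use only the loss values that the E-step (2) already requires.

**Server step.** From these messages the server forms

$$
\hat G_m=\sum_t\omega_t\pi_{tm}\hat v_{tm},\qquad
\phi_{tm}(x)=\max\Big\{0,\max_{s\in\mathcal A_{tm}}\big(sx-2c_{tm}(s)\big)\Big\},\qquad
P_m(u)=\sum_t\omega_t\phi_{tm}(\langle\hat v_{tm},u\rangle).
\tag{6}
$$

The quantity $P_m(u)$ estimates the extra gain from the clients' reactions when $\theta_m$ becomes $\theta_m-u$. The server searches for a good $u$ with the routine `Round` of Section 3.3.

> **Algorithm 1: `Joint-FedEM`**
>
> For $k=0,\dots,K-1$:
>
> 1. The server broadcasts $\Theta^k$.
> 2. Each client computes $\pi_t^k$, $(\hat v_{tm})_m$ and $(c_{tm})_m$ as in (3)–(5) and sends them.
> 3. The server creates the candidate $U=\hat G/(2\mu)$, with score $\|\hat G\|^2/(4\mu)$.
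> 4. For each $m\in[M]$ and each radius $R\in\{2^{-j}/B:0\le j\le2N\}$, it draws $u=\texttt{Round}(P_m,R)$. It creates the candidate with $u_m=u$ and all other blocks zero, with score $\langle\hat G_m,u\rangle+P_m(u)-\mu\|u\|^2$.
> 5. It sets $\Theta^{k+1}=\Theta^k-U$, where $U$ has the highest score.

**Assumption 3 (Gradient estimates).** At every round, $\|\hat v_{tm}\|\le2B$ and $\mathbb E\|\hat v_{tm}-v_{tm}\|^2\le\sigma^2$.

A full pass over the local data gives $\sigma=0$. Alternatively, a client can draw $b$ independent indexes with probabilities proportional to $r_{tim}$, average their gradients, and multiply by $\frac1{n_t}\sum_ir_{tim}\le 3/2$. This gives $\sigma^2\le 9B^2/(4b)\le\mu/b$.

**Theorem 3.2 (Main result).** *Under Assumptions 1–3, let*

$$
\lambda=513\,\mu\log(44\bar d),\qquad
\varepsilon=\frac{F(\Theta^0)-\inf F}{K}+\frac{2M\sigma^2}{\mu}+3\tau .
$$

*From any initialization and for any $K\ge1$, `Joint-FedEM` satisfies*

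$$
\frac1K\sum_{k<K}\mathbb E\,\mathcal G_\lambda(\Theta^k,\Pi^k)\le5\varepsilon,\qquad
\frac1K\sum_{k<K}\mathbb E\|\nabla_\Theta f(\Theta^k,\Pi^k)\|^2\le8\mu\varepsilon,
$$

*and $f(\Theta^k,\Pi^k)-F(\Theta^k)\le\tau$ at every round. With $\tau=1/(2K)$ and either exact gradients or minibatches of size $b=MK$, all three bounds are $O(1/K)$.*

The proof is in App. C.3. We have not optimized the constants. Each client uploads $Md+O(M\log K)$ numbers per round, compared with $Md$ in `FedEM`.

For fixed problem parameters, reaching a squared gradient of $\epsilon$ takes $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ stochastic gradients per client. The bound (1) requires $O(1/\epsilon^2)$ of both. This saving in rounds is the usual effect of large batches. The substance of Theorem 3.2 is that the joint gap is obtained at the same rate.

**Proposition 3.3.** *For every $K$ there is an instance with $M=T=n_1=1$, $L=152$, $B=23$ and $F(0)-\inf F\le12$ with the following property. Every sequence with $\theta^0=0$ and $\theta^{k+1}\in\operatorname{span}\{\nabla F(\theta^0),\dots,\nabla F(\theta^k)\}$ has joint gap at least $1/((4\lambda+304)K)$ at every $k<K$.*

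This is a direct consequence of the lower bound of [22] (App. C.4). With exact gradients, both `Joint-FedEM` and `FedEM` with $J=1$ generate such sequences.

### 3.3 Semidefinite Relaxation and Rounding

Each $\phi_{tm}$ is convex, piecewise linear and nonnegative, and it vanishes at zero. Reading off its breakpoints, the server can write $P_m$ in the form

$$
P(u)=\sum_j(\langle b_j,u\rangle-c_j)_+,\qquad c_j\ge0,\quad b_j\in V\setminus\{0\},
\tag{7}
$$

with $O(TN)$ terms. Here $V=\operatorname{span}\{\hat v_{tm}:t\in[T]\}$ has dimension at most $\bar d$. Maximizing (7) over a ball includes maximizing $\sum_j|\langle b_j,u\rangle|$, which encodes Max-Cut, so we use a relaxation.

For $c,y\ge0$, let

$$
\psi_c(y)=\begin{cases}y/(4c),&y<4c^2,\\ \sqrt y-c,&y\ge4c^2.\end{cases}
$$

This function is concave and nondecreasing. It equals $\max\{z-c\alpha:z^2\le\alpha y,\ 0\le\alpha\le1\}$, so the first step below is a semidefinite program.

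> **Algorithm 2: `Round`$(P,R)$**
>
> 1. Let $I=\{j:c_j\le R\|b_j\|\}$. Among positive semidefinite operators on $V$ with trace at most $R^2$, find $\Sigma$ maximizing $\sum_{j\in I}\psi_{c_j}(b_j^\top\Sigma b_j)$ up to an additive error $\tau$.
> 2. Draw $g\sim\mathcal N\big(0,\Sigma+(R^2/\bar d)\,\mathrm{Id}_V\big)$.
> 3. Independently draw $Z'$ with $\Pr(Z'>s)=s^{-2}$ for $s\ge1$, and set $Z=\min\{Z',4\sqrt{\bar d}\}$.
> 4. Return $u=Zg$.

The heavy tail of $Z$ lets $u$ cross thresholds $c_j$ that the Gaussian vector alone would rarely reach. It increases the second moment only logarithmically.

**Lemma 3.4.** *Let $P^*(R)=\max_{\|w\|\le R}P(w)$ and $\kappa=2\log(44\bar d)$. The output of `Round` satisfies*

$$
\mathbb Eu=0,\qquad\mathbb E\|u\|^2\le\kappa R^2,\qquad\mathbb EP(u)\ge\tfrac18\big(P^*(R)-\tau\big).
$$

The proof is in App. C.5.

## 4 Conclusion

We showed that `FedEM` needs only smooth nonnegative losses to satisfy a sharper version of (1), but that its weights need not become optimal. `Joint-FedEM` reaches, at rate $1/K$, points that cannot be significantly improved by any change of the weights combined with a small move of the components.

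The stronger guarantee has a price. The server sees the clients' weights and cost tables, and solves $O(M\log K)$ semidefinite programs per round. The noise term in Theorem 3.2 does not decrease with $T$. Our results assume full participation, and we have not evaluated the method experimentally. It remains open whether the logarithm in $\lambda$ is necessary for polynomial-time methods, and whether the same guarantee can be obtained with secure aggregation or without a server.

# Appendix

## A Proof of Proposition 2.1

**The instance.** Let $H=10^5$. All three losses equal $2$ on $(-\infty,-1]$. Client 3 has $l_3(x)=e^{-x}$ for $x\ge0$, with a smooth nonnegative interpolation on $[-1,0]$.

For $t\in\{1,2\}$, call $[3j,3j+1]$ a *plateau* of client $t$ if $j=0$, or if $j\ge1$ and $j\equiv t\pmod 2$. Set $l_t=2+H$ on its plateaus. Set $l_t=1$ at the points of $[0,\infty)$ at distance at least $1$ from them. Fill the remaining unit intervals with rescaled copies of one smooth monotone step, flat at both ends, so that $l_t\ge1$ and $|l_t'|\le3H$.

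Assumptions 1 and 2 hold. A point $x\ge2$ is at distance less than $1$ from at most one plateau, and that plateau belongs to only one client. Hence $\min\{l_1(x),l_2(x)\}=1$ for $x\ge2$.

**The dynamics.** The first component never moves. Write $\gamma=\eta J\le1/8$, $x^k=\theta_2^k$ and $\Lambda_t^k=\log(\pi^k_{t1}/\pi^k_{t2})$. With one sample per client, the responsibilities equal the next weights, and

$$
\Lambda_t^{k+1}=\Lambda_t^k+l_t(x^k)-2,\qquad\Lambda^0_t\ge-\log3 .
$$

We prove by induction that

$$
\pi^{k+1}_{t2}\le\frac{e^{-x^k}}{60H}\quad(t=1,2),\qquad
\frac{\gamma}{30}e^{-x^k}\le x^{k+1}-x^k\le\gamma e^{-x^k}.
\tag{8}
$$

Assume (8) for all earlier rounds, fix $t\in\{1,2\}$, and put $x=x^k$. For the first claim, it suffices to show that $\Lambda_t^{k+1}\ge x+\log(60H)$.

If $x\le1$, all iterates so far lie on the first plateau. Then $\Lambda_t^{k+1}\ge H-\log3$, which is enough.

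If $x>1$, let $[a,a+1]$ be the last plateau of client $t$ with $a+1<x$, so that $a\ge x-7$. The first iterate on it is at most $a+1/4$, and steps taken from it have length at most $\gamma e^{-a}$. It therefore contains at least $\frac34e^{x-7}/\gamma$ iterates. On the other hand, (8) gives $e^{x^{j+1}}-e^{x^j}\ge\gamma/30$ for $j<k$, so $k+1\le30e^x/\gamma$. A round on the plateau adds $H$ to $\Lambda_t$, and any other round subtracts at most $1$. Thus

$$
\Lambda_t^{k+1}\ge-\log3+\big(\tfrac34He^{-7}-30\big)\frac{e^x}\gamma\ge-\log 3+38(1+x)\ge x+\log(60H).
$$

For the second claim, the local displacements of clients 1 and 2 are each at most $3H\gamma\pi^{k+1}_{t2}\le\gamma e^{-x}/20$ in absolute value. Client 3 keeps weight at least $1/4$ on the second component, because $l_3<2$ on $[0,\infty)$. Its local iterates stay in $[x,x+\gamma]$, so its displacement lies in $[\gamma e^{-x}/5,\gamma e^{-x}]$. Averaging the three displacements completes the induction.

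**Conclusion.** If $k\ge222/\gamma$, then $e^{x^k}\ge k\gamma/30>e^2$. Some $t\in\{1,2\}$ therefore has $l_t(x^k)=1$. Its optimal value over the weights is $1$, whereas (8) gives

$$
f_t(\Theta^k,\pi_t^k)=2-\log\big(1+(e-1)\pi^k_{t2}\big)\ge1.9 .
$$

Since $\omega_t=1/3$, the result follows. ∎

## B Proof of Proposition 2.2

For item 1, take $U=0$ in Definition 1.

For item 2, let $g=\nabla_{\theta_m}f(\Theta,\Pi')$. Take $u_m=g/(2\lambda+L)$ and all other blocks zero. Lemma C.5(b) gives

$$
\mathcal G_\lambda(\Theta,\Pi)\ge f(\Theta,\Pi)-f(\Theta,\Pi')+\frac{\|g\|^2}{4\lambda+2L}.
$$

For item 3, first suppose that all components equal $\theta$. Let $w$ attain $\zeta(\theta)$. Take $u_1=sw$ and $u_2=-sw$ with $s\ge0$, and all other blocks zero. Let each client put all its weight on the better of the first two components. By smoothness,

$$
\mathcal G_\lambda\ge s\zeta(\theta)-(L/2+4\lambda)s^2 .
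$$

Maximizing over $s$ gives $\zeta(\theta)^2/(16\lambda+2L)$. For general $\Theta$, each of the two values of $f$ in Definition 1 changes by at most $B\max_m\|\theta_m-\theta\|$. ∎

## C Convergence Proofs

### C.1 Additional Notations

We write $\operatorname{avg}_t$ for the mean over $i\in[n_t]$, and $\operatorname{avg}=\sum_t\omega_t\operatorname{avg}_t$. The symbol $\mathbb E_k$ denotes expectation conditional on the history at the start of round $k$. Under Assumption 1, nonnegativity of $l_{ti}$ at $\theta-\nabla l_{ti}(\theta)/L$ implies

$$
\|\nabla l_{ti}(\theta)\|^2\le2L\,l_{ti}(\theta).
\tag{9}
$$

### C.2 Proof of Theorem 3.1

Fix a round. Let $\gamma=\eta J=\beta/L$, $G=\nabla_\Theta f(\Theta^k,\Pi^k)$ and $D=\Theta^{k+1}-\Theta^k$.

**Lemma C.1.** *Under the conditions of Theorem 3.1, $D=-\gamma(G+\chi+\xi)$, where*

$$
\mathbb E_k\|\chi\|^2\le4\beta^2Lf_k,\qquad\mathbb E_k\xi=0,\qquad\mathbb E_k\|\xi\|^2\le4L\bar\omega f_k/J .
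$$

*Moreover, $L\|D\|^2\le f_k$ almost surely.*

*Proof.* Fix $t,m$. Let $x^j$ and $g^j$ be the local iterates and stochastic gradients, and put $Q^0_{tm}=Q_{tm}(\theta^k_m)$. By Lemma C.5(a), $\sum_{t,m}\omega_tQ^0_{tm}\le f_k$.

By (9), Jensen's inequality and $q_{tim}\le1$, we have $\mathbb E[\|g^j\|^2\mid x^j]\le2LQ_{tm}(x^j)$. Since $Q_{tm}$ is $L$-smooth,

$$
\mathbb E_kQ_{tm}(x^{j+1})\le(1+\eta^2L^2)\,\mathbb E_kQ_{tm}(x^j).
$$

As $(1+\eta^2L^2)^J\le2$, it follows that

$$
\mathbb E_k\|g^j\|^2\le4LQ^0_{tm},\qquad\mathbb E_k\|x^j-x^0\|^2\le4\gamma^2LQ^0_{tm}.
$$

Define, with the dependence of $x^j$ and $g^j$ on $t,m$ understood,

$$
\chi_m=\sum_t\frac{\omega_t}J\sum_{j<J}\big(\nabla Q_{tm}(x^j)-\nabla Q_{tm}(x^0)\big),\qquad
\xi_m=\sum_t\frac{\omega_t}J\sum_{j<J}\big(g^j-\nabla Q_{tm}(x^j)\big).
$$

Jensen's inequality and smoothness give the bound on $\chi$. The terms of $\xi_m$ are centered and uncorrelated, so $\mathbb E_k\|\xi\|^2\le\sum_{t,m}4L\omega_t^2Q^0_{tm}/J$. This gives the bound on $\xi$.

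Finally, let $a=\max_{j\le J}\|x^j-x^0\|$. By (9), $\|q_{tim}\nabla l_{ti}(x^0)\|^2\le2Ln_tQ^0_{tm}$ for every $i$. Hence $a\le\gamma\sqrt{2Ln_tQ^0_{tm}}+\beta a$, and so $a^2\le8\gamma^2Ln_tQ^0_{tm}$. Averaging over $t$ and summing over $m$ yields $L\|D\|^2\le8\beta^2\bar nf_k\le f_k$. ∎

*Proof of Theorem 3.1.* We use the following elementary fact. If $0\le a_{k+1}\le(1+\nu)a_k-c_k$ and $a_0,c_k\ge0$, then $a_k\le(1+\nu)^ka_0$ and

$$
\sum_{k<K}c_k\le a_0+\nu\sum_{k<K}a_k\le e^{K\nu}a_0 .
\tag{10}
$$

**Gradient bound.** Lemma C.1 and $9L\gamma^2\le\gamma/4$ give

$$
\begin{aligned}
\mathbb E_k\big[\langle G,D\rangle+3L\|D\|^2\big]
&\le-\tfrac\gamma2\|G\|^2+\tfrac\gamma2\mathbb E_k\|\chi\|^2+9L\gamma^2\,\mathbb E_k\big[\|G\|^2+\|\chi\|^2+\|\xi\|^2\big]\\
&\le-\tfrac\gamma4\|G\|^2+\nu f_k .
\end{aligned}
\tag{11}
$$

Let $X=\langle G,D\rangle+\frac L2\|D\|^2$. By Lemma C.5(b), $0\le f_{k+1}\le f_k+X$. Thus $\mathbb E_kf_{k+1}\le(1+\nu)f_k-\frac\gamma4\|G\|^2$, and (10) proves the first bound.

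**Second moment.** Using $\|G\|^2\le2Lf_k$ and $L\|D\|^2\le f_k$,

$$
X^2\le2\|G\|^2\|D\|^2+\tfrac{L^2}2\|D\|^4\le\tfrac92Lf_k\|D\|^2 .
$$

Therefore $f_{k+1}^2\le f_k^2+2f_k(\langle G,D\rangle+3L\|D\|^2)$. By (11),

$$
\mathbb E_kf_{k+1}^2\le(1+2\nu)f_k^2-\tfrac\gamma2f_k\|G\|^2 .
$$

Applying (10) with $2\nu$ in place of $\nu$ gives

$$
\gamma\sum_{k<K}\mathbb E\big[f_k\|\nabla_\Theta f(\Theta^k,\Pi^k)\|^2\big]\le2A^2f_0^2,\qquad
2\nu\sum_{k<K}\mathbb Ef_k^2\le A^2f_0^2 .
\tag{12}
$$

**Weight bound.** Let $G^+=\nabla_\Theta f(\Theta^k,\Pi^{k+1})$. Lemma C.5(b), applied at $(\Theta^k,\Pi^{k+1})$, gives

$$
f_{k+1}\le f_k-\delta_k+X+\langle G^+-G,D\rangle .
$$

Both $G^+$ and $\delta_k$ are determined at the start of the round. By Lemmas C.5(c) and C.1,

$$
\langle G^+-G,\mathbb E_kD\rangle\le\tfrac12\delta_k+4Lf_k\|\mathbb E_kD\|^2
\le\tfrac12\delta_k+8\beta\gamma f_k\|G\|^2+32\beta^4f_k^2 .
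$$

Since $\mathbb E_kX\le\nu f_k$, we obtain

$$
\tfrac12\delta_k\le(1+\nu)f_k-\mathbb E_kf_{k+1}+8\beta\gamma f_k\|G\|^2+32\beta^4f_k^2 .
$$

Take expectations and sum over $k$. Using (10), (12) and $\beta^3\le\nu/3$,

$$
\tfrac12\sum_{k<K}\mathbb E\delta_k\le Af_0+16\beta A^2f_0^2+\tfrac{16}3\beta A^2f_0^2 ,
$$

which proves the second bound. For $\eta=a_0/\sqrt K$, the quantity $K\nu$ is bounded, so $A=O(1)$. ∎

### C.3 Proof of Theorem 3.2

Fix a round and omit its index. Let $S$ be the highest score, and let $\bar S$ be its expectation given the history and the clients' messages. Define

$$
\mathcal E^2=\sum_m\Big(\sum_t\omega_t\|\hat v_{tm}-v_{tm}\|\Big)^2 .
$$

Then $\mathbb E\mathcal E^2\le M\sigma^2$ and $\|\hat G-\nabla_\Theta f(\Theta,\Pi)\|\le\mathcal E$. Moreover, simultaneously for all $U$ and $\Pi'$,

$$
\Big|\sum_{t,m}\omega_t\pi'_{tm}\langle\hat v_{tm}-v_{tm},u_m\rangle\Big|\le\mathcal E\|U\| .
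\tag{13}
$$

The first lemma shows that the vectors $v_{tm}$ describe the effect of a move for every choice of weights, up to an error paid for by the cost of those weights.

**Lemma C.2.** *For all $\pi'\in\Delta^M$, we have $h_t(\pi')\ge0$. For all $U$,*

$$
f_t(\Theta,\pi_t)-f_t(\Theta-U,\pi')=\tau-h_t(\pi')+\sum_m\pi'_m\langle v_{tm},u_m\rangle+\mathrm{err},
\qquad|\mathrm{err}|\le\tfrac12h_t(\pi')+\tfrac34\mu\|U\|^2 .
$$

*Proof.* Write $h=h_t(\pi')$ and $z_i=\sum_m\pi'_mr_{tim}>0$. Then $h=\tau-\operatorname{avg}_t\log z_i$, and (3) gives $\operatorname{avg}_tz_i\le1+\tau$. Hence

$$
h\ge\operatorname{avg}_t[z_i-1-\log z_i]\ge\operatorname{avg}_t(\sqrt{z_i}-1)^2\ge0,
\tag{14}
$$

where the second inequality uses $\log\sqrt z\le\sqrt z-1$. Also $\operatorname{avg}_t(\sqrt{z_i}+1)^2\le2(2+\tau)\le5$. By the Cauchy–Schwarz inequality,

$$
\operatorname{avg}_t|z_i-1|\le\sqrt{5h}.
\tag{15}
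$$

Let $q'_{im}=\pi'_mr_{tim}/z_i$, which sums to one over $m$, and let $y_{im}=l_{ti}(\theta_m)-l_{ti}(\theta_m-u_m)$. Then

$$
f_t(\Theta,\pi')-f_t(\Theta-U,\pi')=\operatorname{avg}_t\log\sum_mq'_{im}e^{y_{im}} .
$$

We approximate the right side in three steps.

- Since $|y_{im}|\le B\|U\|$, Jensen's inequality and Hoeffding's lemma show that replacing the logarithm by $\sum_mq'_{im}y_{im}$ changes it by at most $B^2\|U\|^2/2$.
- Replacing $y_{im}$ by $\langle\nabla l_{ti}(\theta_m),u_m\rangle$ changes the result by at most $L\|U\|^2/2$.
- By (15), replacing $q'_{im}$ by $z_iq'_{im}=\pi'_mr_{tim}$ changes it by at most $B\|U\|\sqrt{5h}\le\frac h2+\frac52B^2\|U\|^2$.

The final expression is $\sum_m\pi'_m\langle v_{tm},u_m\rangle$. To conclude, use $L/2+3B^2\le\frac34\mu$ and $f_t(\Theta,\pi_t)-f_t(\Theta,\pi')=\tau-h$. ∎

In particular, $h_t\ge0$ implies $f(\Theta,\Pi)\le F(\Theta)+\tau$.

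**Lemma C.3 (The score is achieved).** *The selected move $U$ satisfies*

$$
F(\Theta-U)\le F(\Theta)-S+\mathcal E^2/\mu+\tfrac32\tau .
$$

*Proof.* We construct weights $\Pi'$ such that

$$
\sum_t\omega_t\Big[\tau-\tfrac32h_t(\pi'_t)+\sum_m\pi'_{tm}\langle\hat v_{tm},u_m\rangle\Big]\ge S+\mu\|U\|^2-\tfrac\tau2 .
\tag{16}
$$

If $U=\hat G/(2\mu)$, take $\Pi'=\Pi$. Then $h_t(\pi_t)=\tau$ and $\langle\hat G,U\rangle=S+\mu\|U\|^2$, so (16) holds.

Otherwise $U$ moves one component $m$ by $u$. Put $x_t=\langle\hat v_{tm},u\rangle$. If $\phi_{tm}(x_t)=0$, take $\pi'_t=\pi_t$. If not, let $s$ attain the maximum defining $\phi_{tm}(x_t)$, and let $\pi'_t$ attain the minimum in (5), so that $0\le h_t(\pi'_t)\le c_{tm}(s)$. In either case, the bracket in (16) is at least $\pi_{tm}x_t+\phi_{tm}(x_t)-\tau/2$. Summing with weights $\omega_t$ gives (16).

Lemma C.2, (13) and (16) now yield

$$
f(\Theta,\Pi)-f(\Theta-U,\Pi')\ge S+\tfrac\mu4\|U\|^2-\mathcal E\|U\|-\tfrac\tau2\ge S-\mathcal E^2/\mu-\tfrac\tau2 .
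$$

The claim follows from $f(\Theta,\Pi)\le F(\Theta)+\tau$. ∎

**Lemma C.4 (The score controls the gap).** *For $\lambda=513\mu\log(44\bar d)$,*

$$
\mathcal G_\lambda(\Theta,\Pi)\le5\bar S+\mathcal E^2/(4\mu)+5\tau .
$$

*Proof.* **Step 1: dyadic shifts suffice.** We claim that, for all $\pi'\in\Delta^M$, $m\in[M]$ and $x\in\mathbb R$,

$$
(\pi'_m-\pi_{tm})x-\tfrac12h_t(\pi')\le\tfrac12\phi_{tm}(4x)+2\tau+2^{-N}|x| .
\tag{17}
$$

Put $s=\pi'_m-\pi_{tm}$. If $|s|<2^{-N}$, the claim follows from $h_t\ge0$ and $\phi_{tm}\ge0$.

Otherwise choose $\vartheta\in(1/2,1]$ with $|\vartheta s|\in\{2^{-j}:0\le j\le N\}$. The point $\pi_t+\vartheta(\pi'-\pi_t)$ is feasible in (5) for the shift $\vartheta s$. By convexity, $c_{tm}(\vartheta s)\le\vartheta h_t(\pi')+2\tau$. Therefore

$$
\phi_{tm}(4x)\ge4\vartheta\big(sx-\tfrac12h_t(\pi')\big)-4\tau .
$$

Since $4\vartheta>2$ and $\phi_{tm}\ge0$, this implies (17).

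**Step 2: dyadic radii suffice.** The gradient candidate gives $\bar S\ge\|\hat G\|^2/(4\mu)\ge0$. We claim that, for all $m$ and $\rho\ge0$,

$$
\tfrac12P_m^*(4\rho)\le4\bar S+256\kappa\mu\rho^2+\tau .
\tag{18}
$$

Because $\phi_{tm}(x)\le|x|$ and $\|\hat v_{tm}\|\le2B$, the left side is at most $4B\rho$. If $4B\rho<4^{-N}$, this is at most $\tau$. If $4B\rho>1$, it is at most $16B^2\rho^2\le4\mu\rho^2$.

In the remaining case, Algorithm 1 uses a radius $R\in[4\rho,8\rho]$. Applying Lemma 3.4 to the corresponding candidate gives

$$
\bar S\ge\tfrac18\big(P_m^*(R)-\tau\big)-\kappa\mu R^2 .
$$

As $P_m^*$ is nondecreasing, (18) follows.

**Step 3: arbitrary joint moves.** Fix $U$ and $\Pi'$, and let $\rho=\|U\|_{2,1}\ge\|U\|$. Write $u_m=\alpha_mw_m$ with $\alpha\in\Delta^M$ and $\|w_m\|\le\rho$. For $\rho>0$, one can take $\alpha_m=\|u_m\|/\rho$.

Let $\Gamma=f(\Theta,\Pi)-f(\Theta-U,\Pi')$. Lemma C.2 and (13) give

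$$
\Gamma\le\tau+\tfrac34\mu\rho^2+(\mathcal E+\|\hat G\|)\rho
+\sum_m\alpha_m\sum_t\omega_t\Big[(\pi'_{tm}-\pi_{tm})\langle\hat v_{tm},w_m\rangle-\tfrac12h_t(\pi'_t)\Big].
$$

By (17), each inner sum over $t$ is at most $\frac12P_m^*(4\rho)+2\tau+2^{1-N}B\rho$. Young's inequality and $\mu\ge4B^2$ give

$$
2^{1-N}B\rho\le\tfrac\mu4\rho^2+\tau,\qquad
(\mathcal E+\|\hat G\|)\rho\le\frac{\mathcal E^2}{4\mu}+\bar S+2\mu\rho^2 .
$$

Combining these bounds with (18),

$$
\Gamma\le5\bar S+\frac{\mathcal E^2}{4\mu}+5\tau+(256\kappa+3)\mu\rho^2 .
$$

Since $256\kappa+3\le513\log(44\bar d)$, taking the supremum over $U$ and $\Pi'$ proves the lemma. ∎

*Proof of Theorem 3.2.* Summing Lemma C.3 over the rounds gives

$$
\frac1K\sum_{k<K}\mathbb ES^k\le\frac{F(\Theta^0)-\inf F}K+\frac{M\sigma^2}\mu+\frac32\tau .
$$

Since $\mathbb E\bar S^k=\mathbb ES^k$, Lemma C.4 gives the bound on the joint gap. The gradient bound follows from

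$$
\|\nabla_\Theta f(\Theta,\Pi)\|^2\le2\|\hat G\|^2+2\mathcal E^2\le8\mu S+2\mathcal E^2 .
$$

The bound on the weights was established after Lemma C.2. ∎

### C.4 Proof of Proposition 3.3

We use the function $W:\mathbb R^K\to\mathbb R$ of [22], with the constants recorded in [23, Lemma 2]. It has the following properties.

- $W(0)-\inf W\le12K$.
- $\nabla W$ is $152$-Lipschitz, and $\|\nabla W\|_\infty\le23$.
- If $x$ is supported on the first $j$ coordinates, then $\nabla W(x)$ is supported on the first $j+1$.
- If $x_K=0$, then $\|\nabla W(x)\|>1$.

Take the single loss $l(\theta)=(W(\sqrt K\theta)-\inf W)/K$, so that $F=l$. It has the stated constants. By induction, $\theta^k$ is supported on the first $k$ coordinates. Hence $\|\nabla F(\theta^k)\|^2>1/K$ for $k<K$, and Proposition 2.2(2) concludes the proof. ∎

### C.5 Supporting Lemmas

*Proof of Lemma 3.4.* Symmetry gives $\mathbb Eu=0$. We have $\mathbb E\|g\|^2\le2R^2$ and $\mathbb EZ^2=1+\log(16\bar d)\le\log(44\bar d)$, which proves the second claim.

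Terms with $j\notin I$ vanish on the ball of radius $R$, and a maximizer $w$ of $P$ on that ball can be chosen in $V$. The matrix $ww^\top$ is feasible, and $\psi_c(x^2)\ge(|x|-c)_+$. Therefore

$$
\sum_{j\in I}\psi_{c_j}(b_j^\top\Sigma b_j)\ge P^*(R)-\tau .
\tag{19}
$$

Fix $j\in I$ and write $c=c_j$. Let $y>0$ be the variance of $\langle b_j,g\rangle$, and put $x=\sqrt y/2$. Then $y\ge b_j^\top\Sigma b_j$ and $y\ge c^2/\bar d$. Consequently the largest value of $Zx$, namely $4\sqrt{\bar d}\,x$, is at least $2\max\{c,x\}$. Between $x$ and this value, $\Pr(Zx>s)=x^2/s^2$.

If $x<c$, then

$$
\mathbb E(Zx-c)_+\ge\int_c^{2c}\frac{x^2}{s^2}\,ds=\frac{x^2}{2c}=\tfrac12\psi_c(y).
$$

If $x\ge c$, then

$$
\mathbb E(Zx-c)_+\ge x-c+\int_x^{2x}\frac{x^2}{s^2}\,ds\ge x-\frac c2=\tfrac12\psi_c(y).
$$

The event $\langle b_j,g\rangle\ge x$ has probability greater than $1/4$ and is independent of $Z$. Hence

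$$
\mathbb E(\langle b_j,u\rangle-c_j)_+\ge\tfrac18\psi_{c_j}(b_j^\top\Sigma b_j).
$$

Sum over $j\in I$ and apply (19). The remaining terms of $P$ are nonnegative. ∎

**Lemma C.5.** *Suppose that Assumption 1 holds. At any $(\Theta,\Pi)$, let $q$ and $\Pi^+$ be given by (2). Put $f=f(\Theta,\Pi)$, $\delta=f-f(\Theta,\Pi^+)$, $G=\nabla_\Theta f(\Theta,\Pi)$ and $G^+=\nabla_\Theta f(\Theta,\Pi^+)$. Then:*

*(a) $\operatorname{avg}\sum_mq_{tim}l_{ti}(\theta_m)\le f$ and $\|G\|^2\le2Lf$.*

*(b) For every $D$, both $f(\Theta+D,\Pi)$ and $f(\Theta+D,\Pi^+)$ are at most $f+\langle G,D\rangle+\frac L2\|D\|^2$.*

*(c) $\delta\ge0$ and $\|G^+-G\|^2\le8Lf\delta$.*

*Proof.* For $\ell\in\mathbb R^M$, $\pi\in\Delta^M$, $p_m\propto\pi_me^{-\ell_m}$ and any distribution $q$ supported within the support of $\pi$, direct substitution gives the variational identity [15]

$$
\sum_mq_m\ell_m+\mathrm{KL}(q\|\pi)=-\log\sum_m\pi_me^{-\ell_m}+\mathrm{KL}(q\|p).
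\tag{20}
$$

Since $\pi^+_t$ is the mean of the distributions $q_{ti}$, we also have

$$
\operatorname{avg}_t\big[\mathrm{KL}(q_{ti}\|\pi_t)-\mathrm{KL}(q_{ti}\|\pi_t^+)\big]=\mathrm{KL}(\pi_t^+\|\pi_t)\ge0 .
\tag{21}
$$

(a) Taking $q=p$ in (20) gives the first inequality. The second follows from $G_m=\operatorname{avg}[q_{tim}\nabla l_{ti}(\theta_m)]$, Jensen's inequality and (9).

(b) By (20) and (21), both values are at most

$$
\operatorname{avg}\Big[\sum_mq_{tim}l_{ti}(\theta_m+D_m)+\mathrm{KL}(q_{ti}\|\pi_t)\Big].
$$

This function of $D$ is $L$-smooth, with value $f$ and gradient $G$ at zero.

(c) Let $q^+$ be the responsibilities at $(\Theta,\Pi^+)$. Equations (20) and (21), followed by the standard comparison of KL divergence with Hellinger distance, give

$$
\delta\ge\operatorname{avg}\mathrm{KL}(q_{ti}\|q^+_{ti})\ge\operatorname{avg}\sum_m\Big(\sqrt{q^+_{tim}}-\sqrt{q_{tim}}\Big)^2 .
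$$

By the Cauchy–Schwarz inequality and (9),

$$
\|G^+_m-G_m\|^2\le\operatorname{avg}\Big(\sqrt{q^+_{tim}}-\sqrt{q_{tim}}\Big)^2\cdot
\operatorname{avg}\big[4L(q^+_{tim}+q_{tim})\,l_{ti}(\theta_m)\big].
$$

Applying (a) at both $\Pi$ and $\Pi^+$ bounds the second factor by $8Lf$. Summing over $m$ proves (c). ∎

**Lemma C.6.** *If $f_t(\Theta,\pi_t)-\min_\pi f_t(\Theta,\pi)\le\tau^2/(16n_t)$, then $\pi_t$ satisfies (3).*

*Proof.* Let $r^*_{im}$ be the ratios in (3) at an exact minimizer. First-order optimality in the direction of each vertex of the simplex gives $\operatorname{avg}_tr^*_{im}\le1$. Put $z_i=\sum_m\pi_{tm}r^*_{im}$. The argument of (14), with tolerance zero, gives

$$
\operatorname{avg}_t(\sqrt{z_i}-1)^2\le\frac{\tau^2}{16n_t}.
$$

Thus $z_i\ge(1-\tau/4)^2\ge1-\tau/2$ for every $i$. Since $r_{tim}=r^*_{im}/z_i$, we obtain $\operatorname{avg}_tr_{tim}\le(1-\tau/2)^{-1}\le1+\tau$. ∎
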